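# An elementary proof of singular value decay for spectral projectors of banded matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the spectral projector onto the negative eigenspace of a symmetric banded matrix with spectrum in $[-R,-1]\cup[1,R]$. Kressner and Šušnjara showed that the singular values of its off-diagonal blocks decay exponentially, at a rate proportional to $1/\log R$ for large $R$. Their proof rests on Zolotarev's best approximation of the sign function and on estimates for elliptic integrals. We give a short, self-contained proof of their theorem with no loss in the constants. The theory of elliptic functions is replaced by one application of the maximum modulus principle, and the required rank bound follows from a dimension count.

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric and $b$-banded, that is, $a_{ij}=0$ for $|i-j|>b$, and let its eigenvalues satisfy
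$$
-R\le\lambda_1\le\dots\le\lambda_\nu\le-1,\qquad 1\le\lambda_{\nu+1}\le\dots\le\lambda_n\le R .
$$
We study the spectral projector $\Pi_{<0}(A)=\frac12(I-\operatorname{sign}(A))$ belonging to $\lambda_1,\dots,\lambda_\nu$. Every nonsingular symmetric banded matrix can be scaled to this form, and $\mathsf{gap}=1/R$ measures the relative spectral gap.

Such projectors occur as density matrices in electronic structure calculations. Their entries decay away from the diagonal, but the guaranteed rate is only proportional to the gap [3]. Low-rank structure is much less sensitive to a small gap. Kressner and Šušnjara [7, Theorem 6] proved that, for $m\in\mathbb N$, every off-diagonal block satisfies
$$
\sigma_{2mb+1}\big(\Pi_{<0}(A)|_{\rm off}\big)\le 2\exp\bigg(-\frac{\pi^2m}{4\log\big(4/\sqrt[4]{\mathsf{gap}}+2\big)}\bigg). \tag{1}
$$
This estimate justifies their use of the hierarchically off-diagonal low-rank (HODLR) format.

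The difficulty in (1) lies in approximating the sign function by a rational function with the right constants. The proof in [7] takes Zolotarev's best approximation [14, 1], quotes an error bound in terms of complete elliptic integrals [6], and estimates these integrals following [4]. A more direct route is to insert the bound of Beckermann and Townsend [2, Section 3], which replaces the denominator in (1) by $\log(4R)$. That bound is short to quote, and it remains the standard tool for related projection problems; see, e.g., [5]. Its proof, however, uses Zolotarev's solution, product formulas for theta functions, the Gauss and Landen transformations, and an estimate for the Grötzsch ring function.

Other constructions avoid Zolotarev's solution but do not give (1). Newman's geometrically spaced nodes [8] are elementary and yield a smaller exponent. The Faber rational functions of Rubin, Townsend, and Wilber [9], which follow a construction of Ganelius, apply to general sets. They lead to a larger prefactor and express the rate through a condenser capacity, which still has to be estimated.

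This paper proves (1) from first principles. We parametrize $[1,R]$ by an even periodic function that maps a strip into the right half-plane. A Blaschke product composed with this function can be divided by a cosine, and the maximum modulus principle then gives the error bound. The argument also delivers the denominator $\log(4R)$. Neither this denominator nor the underlying rational function is new. Our contribution is the proof, which needs no optimality theory, conformal mapping theorem, or elliptic function identity.

Section 2 constructs the rational approximation. Section 3 derives the singular value bound and relates the argument to earlier ones.

## 2 Rational approximation via the maximum modulus principle

Throughout, $R\ge1$ is real, $N\ge1$ is an integer, and
$$
L=\log(4R),\qquad a=\frac{\pi^2N}{2L},\qquad \mathcal S=\{z\in\mathbb C:|\operatorname{Im}z|<\pi/2\}.
$$

### 2.1 A periodic parametrization of the interval

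**Lemma 1.** *There is an even, $2L$-periodic, analytic function $\psi$ on $\mathcal S$ such that $\operatorname{Re}\psi>0$ and $[1,R]\subset\psi(\mathbb R)\subset(0,\infty)$.*

*Proof.* Consider
$$
f(z)=\sum_{k\in\mathbb Z}\frac1{\cosh(z+2kL)} .
$$
For $s+it\in\mathcal S$ we have $\operatorname{Re}\cosh(s+it)=\cosh s\,\cos t>0$. This shows both that every term has positive real part and that the series converges absolutely and locally uniformly on $\mathcal S$. Hence $f$ is analytic, even, $2L$-periodic, and positive on $\mathbb R$, and $\operatorname{Re}f>0$. Using $\cosh((2k+1)L)\ge\cosh L\,\cosh(2kL)$ for $k\ge0$, together with $\cosh L\ge e^L/2=2R$, we obtain
$$
f(L)=2\sum_{k\ge0}\frac1{\cosh((2k+1)L)}\le\frac1R\sum_{k\ge0}\frac1{\cosh(2kL)}\le\frac{f(0)}R .
$$
Thus $\psi=f/f(L)$ satisfies $\psi(L)=1$ and $\psi(0)\ge R$. The intermediate value theorem gives $[1,R]\subset\psi(\mathbb R)$. ∎

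### 2.2 Approximation of the sign function

We place nodes at the images under $\psi$ of equally spaced points, and set
$$
x_j=\psi\Big(\frac{(2j-1)L}{2N}\Big)>0,\qquad p(x)=\prod_{j=1}^N(x_j+x),\qquad B(x)=\frac{p(-x)}{p(x)}=\prod_{j=1}^N\frac{x_j-x}{x_j+x}.
$$
Because the $x_j$ are positive, $B$ is analytic and $|B|\le1$ in the right half-plane. The next lemma is the central step.

**Lemma 2.** *For all $x\in[1,R]$, it holds that $|B(x)|\le1/\sinh a$.*

*Proof.* Let $\omega=\pi N/L$ and
$$
g(z)=\frac{B(\psi(z))}{\cos\omega z},\qquad z\in\mathcal S .
$$
The zeros of the denominator are simple, and they are the odd multiples of $L/(2N)$. Modulo $2L$, each of them equals $\pm(2j-1)L/(2N)$ for some $1\le j\le N$. Since $\psi$ is even and $2L$-periodic, the numerator vanishes at all these points. Therefore $g$ is analytic on $\mathcal S$, and it is $2L$-periodic.

Fix $0<t<\pi/2$. On the lines $\operatorname{Im}z=\pm t$ we have $|B(\psi(z))|\le1$ and
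$$
|\cos\omega z|^2=\cos^2(\omega\operatorname{Re}z)+\sinh^2\omega t\ge\sinh^2\omega t .
$$
By periodicity, $|g|$ attains a maximum on the strip $|\operatorname{Im}z|\le t$. By the maximum modulus principle, it does so on one of the two lines. For real $z$, it follows that
$$
|B(\psi(z))|\le|g(z)|\le\frac1{\sinh\omega t}.
$$
Now let $t\to\pi/2$, so that $\omega t\to a$, and recall that $[1,R]\subset\psi(\mathbb R)$. ∎

A classical Möbius transformation turns $B$ into an approximation of the sign function.

**Lemma 3.** *There is a quotient $r=q_1/q_2$ of real polynomials of degree at most $N$ such that*
$$
q_2(x)\ne0\quad\text{and}\quad|\operatorname{sign}(x)-r(x)|\le\frac2{\cosh a}\qquad\text{for } 1\le|x|\le R .
$$

*Proof.* Let $\delta=1/\sinh a$. If $\delta\ge1$, then $\cosh a\le\sqrt2$, and $r=0/1$ will do. Otherwise, set
$$
r(x)=\frac{1-\delta^2}{1+\delta^2}\cdot\frac{p(x)-p(-x)}{p(x)+p(-x)}=\frac{1-\delta^2}{1+\delta^2}\cdot\frac{1-B(x)}{1+B(x)} .
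$$
In the first expression the numerator is odd and the denominator is even, so it suffices to consider $x\in[1,R]$. There $|B(x)|\le\delta<1$ by Lemma 2. Hence $p(x)+p(-x)>0$, and $r(x)$ lies between the two numbers
$$
\frac{(1\pm\delta)^2}{1+\delta^2}=1\pm\frac{2\delta}{1+\delta^2}.
$$
Finally, $2\delta/(1+\delta^2)=2\sinh a/\cosh^2a\le2/\cosh a$. ∎

## 3 A priori bounds for off-diagonal blocks

An *off-diagonal block* $M|_{\rm off}$ of $M\in\mathbb R^{n\times n}$ is any submatrix of $M(1:k,\,k+1:n)$ or of $M(k+1:n,\,1:k)$, where $1\le k<n$. This covers all off-diagonal blocks of a HODLR partition. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are taken to be zero once the index exceeds the size of the block.

### 3.1 Ranks for quotients of banded matrices

The following fact is well known in the theory of semiseparable matrices [11]. Its direct proof makes partial fractions unnecessary.

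**Lemma 4.** *Let $F,G\in\mathbb R^{n\times n}$ satisfy $F_{ij}=G_{ij}=0$ for $j>i+d$, where $d\ge0$, and let $G$ be invertible. Then $(FG^{-1})(1:k,\,k+1:n)$ has rank at most $d$ for $1\le k<n$.*

*Proof.* The block has $n-k$ columns, so we may assume $n-k>d$. If the first $k+d$ entries of $u\in\mathbb R^n$ vanish, then so do the first $k$ entries of $Gu$ and of $Fu=(FG^{-1})Gu$. Hence $(Gu)(k+1:n)$ lies in the kernel of the block. As $G$ is injective, these vectors form a space of dimension $n-k-d$. ∎

### 3.2 Decay of the singular values

**Theorem 5.** *Let $A\in\mathbb R^{n\times n}$ be symmetric and $b$-banded, with eigenvalues in $[-R,-1]\cup[1,R]$. Then, for every integer $N\ge1$ and every off-diagonal block,*
$$
\sigma_{Nb+1}\big(\Pi_{<0}(A)|_{\rm off}\big)\le\frac1{\cosh\big(\frac{\pi^2N}{2\log(4R)}\big)}\le2\exp\Big(-\frac{\pi^2N}{2\log(4R)}\Big). \tag{2}
$$
*In particular, (1) holds with $\mathsf{gap}=1/R$ for every $m\in\mathbb N$.*

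*Proof.* Take $r=q_1/q_2$ from Lemma 3 and let $M=\frac12(I-r(A))$. By the spectral theorem,
$$
\|\Pi_{<0}(A)-M\|_2=\tfrac12\|\operatorname{sign}(A)-r(A)\|_2\le\frac1{\cosh a}.
$$
The matrices $q_1(A)$ and $q_2(A)$ are $Nb$-banded, and $q_2(A)$ is invertible. Lemma 4 and the symmetry of $r(A)$ show that $M|_{\rm off}=-\frac12r(A)|_{\rm off}$ has rank at most $Nb$. By the Eckart–Young theorem,
$$
\sigma_{Nb+1}\big(\Pi_{<0}(A)|_{\rm off}\big)\le\big\|(\Pi_{<0}(A)-M)|_{\rm off}\big\|_2\le\frac1{\cosh a}\le2e^{-a},
$$
which is (2). To obtain (1), choose $N=2m$ and note that $4R\le(4\sqrt[4]R+2)^4$. ∎

**Remark 6.** Lemma 4 also gives the rank statements of [7, Section 4], which were obtained there by tracking Givens rotations. Let $A$ be symmetric and $b$-banded, let $c>0$, and consider a thin QR decomposition
$$
\begin{bmatrix}cA\\ I\end{bmatrix}=\begin{bmatrix}Q_1\\ Q_2\end{bmatrix}T .
$$
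Then $T^*T=I+c^2A^2$. Since $T^{-*}$ is lower triangular, $T=T^{-*}(I+c^2A^2)$ vanishes above its $2b$th superdiagonal. Moreover,
$$
Q_1=cAT^{-1},\qquad Q_2=T^{-1},\qquad Q_1Q_2^*=cA(I+c^2A^2)^{-1}.
$$
By Lemma 4, the upper off-diagonal blocks of all three matrices have rank at most $2b$. The same holds for the lower blocks of $Q_1Q_2^*$, which is symmetric.

### 3.3 Comparison to existing arguments

Nothing in this subsection is needed for the proofs above.

The plan of Theorem 5, which is to approximate the sign function and bound the off-diagonal ranks of the approximation, is that of [7]. The quotient in Lemma 3 is the one used by Newman [8]. With its scaling factor, it expresses the equivalence of Zolotarev's third and fourth problems; see [1] and [2, Theorem 3.3]. Dividing by a trigonometric function on a strip is a familiar device from sinc approximation [10].

The series in Lemma 1 is a classical expansion of the Jacobi function $\operatorname{dn}$, up to a scaling of argument and value [13]. Consequently, the $x_j$ are the Zolotarev nodes for the interval $[1,\psi(0)]$, also known as optimal ADI shifts [12]. The saving comes from how little has to be known about them. The proofs in [2, 7] first determine the optimal error exactly and then estimate it. We use only that $\psi$ is even and periodic, has positive real part, and covers $[1,R]$. All four properties can be read off the series. The ingredients of [7] are replaced as follows.

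| Step | Proof in [7] | Present proof |
|---|---|---|
| Approximant | Zolotarev's theorem, Jacobi function $\operatorname{sn}$ | values of a series of hyperbolic secants |
| Error bound | quoted from [6] | maximum modulus principle |
| Dependence on the gap | bounds on elliptic integrals from [4] | $\cosh(x+y)\ge\cosh x\cosh y$ for $x,y\ge0$ |
| Ranks | partial fractions, ranks of inverses, semicontinuity | dimension count |

## 4 Conclusion

We have proved the singular value bound of Kressner and Šušnjara for symmetric banded matrices with spectrum in $[-R,-1]\cup[1,R]$, using only basic complex analysis and linear algebra. In the form (2), it shows that every off-diagonal block of the spectral projector lies within spectral distance $\epsilon\in(0,1)$ of a matrix of rank at most
$$
b\,\Big\lceil\frac2{\pi^2}\log(4R)\log\frac2\epsilon\Big\rceil .
$$
The argument gives upper bounds only. It does not establish the optimality of the rational approximation, which the theorem does not require.
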